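\documentclass[aps,pra,amsmath,amssymb]{revtex4}
\def\Tr{\mathop{\rm tr}\nolimits}
\def\one{\mathbf{1}}
\def\E{\mathrm{E}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}}
\begin{document}

\title{The Gill--Massar inequality for collective measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gill and Massar proved that the Fisher information of a separable
measurement on $N$ copies of a $d$-level system obeys
$\Tr H^{-1}I^N\le N(d-1)$, where $H$ is Helstrom's matrix. They asked how
much better collective measurements can do. We prove an inequality for all
measurements and all states, in which $N(d-1)$ is multiplied by an explicit
function of the spectrum that never exceeds $2\sqrt N$. One fixed
measurement attains it, up to an absolute constant, at every state. We also
find the exact supremum of the trace, for all $N$ and $d$, at every state
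proportional to a projector. The best constant in
$\Tr H^{-1}I^N\le C_N(d-1)$ was known for $N=1,2$. We determine it for
$N=3,4,5$; in particular $C_3=4+\sqrt3$ and $C_4=9$. Coherent measurements,
which are optimal on two copies, turn out not to be optimal on three.
\end{abstract}

\maketitle

\section{Introduction}

The parameters of a quantum state cannot all be measured optimally at once.
Gill and Massar \cite{GM} expressed this as a budget. If $I^N$ is the Fisher
information matrix of a measurement on $N$ copies of a state $\rho$ on
$\mathbb C^d$, and $H$ is the quantum information matrix of one copy, then
\begin{equation}
\Tr H^{-1}I^N\le N(d-1), \label{gm}
\end{equation}
provided that $\rho$ is pure or the measurement is separable. They also
showed that a joint measurement on two mixed qubits violates \eqref{gm}, and
left open the size of the largest violation.

For two copies the answer is due to Zhu and Hayashi \cite{Zhu,ZH}: the right
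hand side becomes $3(d-1)$. For more copies, recent work on tomography
\cite{KLMR,NZ} gives the correct order of magnitude in two situations. In
one, all eigenvalues of $\rho$ are at least of order $1/d$. In the other,
$\rho$ is a normalized projector with unknown range. Here we treat arbitrary
states, and in several cases we obtain exact values:

\begin{itemize}
\item For every state and every measurement,
$\Tr H^{-1}I^N\le 2N^{3/2}(d-1)$.
\item For each individual state, the largest factor by which \eqref{gm} can
be exceeded is, within absolute constants, an explicit effective rank of
$\rho$.
\item At a normalized projector of any rank, and in the limit of weak noise
added to it, we find the supremum of the trace exactly.
\item For three, four and five copies we find the best bound proportional to
$d-1$.
\end{itemize}

Three copies already show what is new. On two copies of a full rank state,
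the optimal measurements are those made of highest weight vectors, called
coherent measurements \cite{ZH}. On three copies these give
\begin{equation}
\Tr H^{-1}I^3=5+\tfrac13(16-\Tr\rho^2)(d-2). \label{coh}
\end{equation}
This is largest at the completely mixed state. We shall see that near a
normalized projector of rank two, another measurement comes arbitrarily
close to $5+\frac{11}2(d-2)$. So for $d\ge3$ the natural measurement is not
always the best one, and the natural state is not the extremal one. The
correct coefficient of $d$ is $4+\sqrt3$.

\section{Quantum Cram\'er-Rao bounds}

Let $\rho(\theta)$ be a differentiable family of states on $\mathbb C^d$,
$d\ge2$, with $\theta$ in an open set. A measurement $M=(M_\xi)$ on $N$
copies has probabilities $q_\xi=\Tr M_\xi\rho^{\otimes N}$ and Fisher
information
\[
I^N_{ij}(M)=\sum_{\xi:\,q_\xi>0}\frac{\partial_iq_\xi\,\partial_jq_\xi}{q_\xi}.
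\]
For continuous outcomes the sums are integrals. Define Hermitian $L_i$ by
$\partial_i\rho=(L_i\rho+\rho L_i)/2$, and let
$H_{ij}={\rm Re}\Tr\rho L_iL_j$, which we assume invertible. Put
\[
T(M)=\Tr H^{-1}I^N(M).
\]
An unbiased estimator has mean quadratic error matrix $V^N\ge(I^N)^{-1}$, so
a bound on $T(M)$ is also a bound on $\Tr H^{-1}(V^N)^{-1}$. The {\em full
model} at $\rho$ consists of all states with the same rank as $\rho$. We
write $T_N(\rho)$ for the supremum of $T(M)$ over all measurements in the
full model. Other models give no larger value (section \ref{prelim}).

We now recall what is known about $T_N(\rho)$. Helstrom's bound $I^N\le NH$
\cite{Hel} gives $T_N\le N(d^2-1)$. When $\rho$ is fixed and $N\to\infty$,
the attainable errors are governed by the Holevo bound \cite{HM,KG}; see
\cite{ASW} for rates of convergence. That limit does not describe the regime
in which $N$ is small compared with the dimension, or with the inverse
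eigenvalues. For finite $N$ there are bounds in terms of commutators
\cite{CCY}, and formulations as conic programs \cite{HO,ZhH}, to be
evaluated model by model.

The closest explicit results are the following.
\begin{enumerate}
\item $T_2(\rho)=3(d-1)$ for $\rho$ of full rank \cite{Zhu,ZH}.
\item Keskin, Luo, Majid and Radzihovsky \cite{KLMR}, building on
\cite{CLL}, bound the Fisher information in terms of the smallest eigenvalue
$p_d$ of $\rho$. In our normalization their argument gives
$T_N(\rho)\le2N^{3/2}/p_d$. This diverges as $p_d\to0$.
\item Nayak and Zhou \cite{NZ} show that $T(M)=O(dN\min\{r,\sqrt N\})$ in
the model of normalized projectors of rank $r$.
\item Slater \cite{Slater} conjectured, from computations for small $N$ and
$d$, that the trace for optimal measurements tends to $(2N-1)(d-1)$ as the
state becomes pure.
\end{enumerate}
Zhu's thesis \cite{Zhu} also studies coherent measurements for general $N$.
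As we recall it, it computes their trace, proves them optimal for qubits and
at the completely mixed state, and conjectures that they are always optimal.
We have not rechecked this attribution, and no proof below depends on it.

\section{Results}

Let $p_1\ge\dots\ge p_d$ be the eigenvalues of $\rho$. For a Young diagram
$\lambda$, let $\ell(\lambda)$ be its number of rows, $f^\lambda$ its number
of standard tableaux, and $s_\lambda$ the Schur polynomial evaluated at $p$.
The numbers $f^\lambda s_\lambda$, $\lambda\vdash n$, form a probability
distribution. Set
\[
\bar\ell_n=\sum_{\lambda\vdash n}f^\lambda s_\lambda\,\ell(\lambda),\qquad
R_N=\min_{0\le k\le d}\Big\{k+2\Big(N\sum_{j>k}p_j\Big)^{1/2}\Big\}.
\]
We shall see that $\bar\ell_n\le R_N$ for $n\le N$. Clearly
$1\le R_N\le\min\{{\rm rank}\,\rho,2\sqrt N\}$.

\head{Theorem I:} For every state and every measurement on $N$ copies,
\begin{equation}
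\Tr H^{-1}I^N(M)\ \le\ N(d-1)(1+\bar\ell_{N-1})\ \le\ 2N^{3/2}(d-1).
\label{main}
\end{equation}

\bigskip
For $N=1$ the first inequality is \eqref{gm}. Since $\bar\ell_{N-1}\le d$,
it always implies the bound $N(d^2-1)$. The second replaces the factor
$1/p_d\ge d$ of \cite{KLMR} by $d-1$.

Theorem I follows from a finer inequality. The content of a box is its
column index minus its row index. Let $y_1<\dots<y_k$ be the contents of the
boxes that can be removed from $\lambda$, and let $\mu_1,\dots,\mu_k$ be the
resulting diagrams. Let $x_0<\dots<x_k$ be the contents of the boxes that
can be added. Then $x_0<y_1<x_1<\dots<y_k<x_k$ and $x_0=-\ell(\lambda)$.
Define a polytope and a function of $b\in\mathbb R_{\ge0}^k$ by
\begin{equation}
K_\lambda=\Big\{m\in\mathbb R^k_{\ge0}:\ \sum_{i}\frac{m_i}{y_i-x_j}\le1
\ \text{ for }0\le j<k\Big\},\qquad
\Phi_\lambda(b)=\max_{m\in K_\lambda}\Big(\sum_i\sqrt{b_im_i}\Big)^2 .
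\label{poly}
\end{equation}
We also index coordinates by $\mu=\mu_i$, writing $y_{\lambda\mu}$ for $y_i$
and $\Phi_\lambda(b_\mu)$ for $\Phi_\lambda(b)$.

\head{Theorem II:} For every state and every measurement on $N$ copies,
\begin{equation}
\Tr H^{-1}I^N(M)\le\sum_{\lambda\vdash N}f^\lambda\,
\Phi_\lambda\big((d+y_{\lambda\mu})s_\mu\big)-N^2 . \label{fine}
\end{equation}

\head{Theorem III (best constants):} Let $C_N$ be the least number such that
$\Tr H^{-1}I^N(M)\le C_N(d-1)$ for all dimensions, states and measurements.
Then
\[
C_3=4+\sqrt3,\qquad C_4=9,\qquad
C_5=\frac{365+30\sqrt2+40\sqrt3+60\sqrt5}{48}=12.726\ldots
\]
For every $N$, $\frac{2\sqrt2}3N^{3/2}\le C_N\le2N^{3/2}$.

\bigskip
Thus the largest gains over \eqref{gm} on $2,3,4,5$ copies are the factors
$1.5$, $1.91\ldots$, $2.25$ and $2.54\ldots$ These bounds pass to large
ensembles measured in blocks, and to biased estimators, by the arguments of
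\cite{GM}.

\head{Theorem IV:} Divide $n$ copies into blocks of sizes
$N_1,N_2,\ldots\le t$. Suppose each $M_\xi$ is a sum of tensor products of
positive operators on the blocks. Then
\[
\Tr H^{-1}I^n(M)\le\sum_aT_{N_a}(\rho)\le n\kappa,\qquad
\kappa=(d-1)\max_{N\le t}\frac{C_N}N\le2\sqrt t\,(d-1).
\]
Suppose further that $H$ is continuous, and that a sequence of estimators
based on such measurements has $nV^n(\theta)\to W(\theta)$ uniformly near
$\theta^0$, with $W$ continuous and invertible at $\theta^0$. Then
$\Tr H^{-1}W^{-1}\le\kappa$ at $\theta^0$.

\bigskip
We turn to attainability. For the spectrum with $r$ eigenvalues equal to
$1/r$, define
\[
\Delta_N(r)=r\sum_{\lambda\vdash N}f^\lambda s_\lambda\sum_i\lambda_i^2-N^2,
\qquad
\Gamma_N(r)=\sum_{\lambda\vdash N,\ \ell(\lambda)\le r}f^\lambda\Phi_\lambda(s_\mu),
\qquad
\Gamma^+_N(r)=\sum_{\lambda\vdash N}f^\lambda\Phi_\lambda(s_\mu).
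\]

\head{Theorem V (flat spectra):} Let $\Pi$ be a projector of rank $r$ on
$\mathbb C^d$, and let $\rho_\epsilon=(1-\epsilon)\Pi/r+\epsilon\one/d$. For
all $N$ and all $1\le r\le d$,
\begin{equation}
T_N(\rho_0)=\Delta_N(r)+(d-r)\Gamma_N(r),\qquad
\lim_{\epsilon\downarrow0}T_N(\rho_\epsilon)=\Delta_N(r)+(d-r)\Gamma^+_N(r).
\label{flat}
\end{equation}

\bigskip
For $r=1$ we have $\Delta_N=0$, $\Gamma_N=N$ and $\Gamma_N^+=2N-1$. The
first formula is then the pure state theorem of \cite{GM}, and the second is
the value predicted by Slater. The case $r=d$ is the completely mixed state,
for which we claim no novelty.

\head{Theorem VI (all spectra):} There is a measurement $M$, depending only
on $N$ and $d$, such that in the full model at every state
\[
\tfrac18R_N\,N(d-1)\ \le\ T(M)\ \le\ T_N(\rho)\ \le\ (1+R_N)\,N(d-1).
\]

\bigskip
So the largest gain from collective measurement is of order $R_N$. For
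example, it is of order $\min\{d,1+\log N\}$ when $p_j\propto2^{-j}$, and of
order $\min\{d,N^{1/3}\}$ when $p_j\propto j^{-2}$.

\head{Theorem VII (coherent measurements are not optimal):} For $N=3$ and
every $d\ge3$ there is a state $\rho$ of full rank such that $T_3(\rho)$
exceeds the trace of every coherent measurement at every state of full rank.
It also exceeds $T_3(\one/d)$.

\section{Inequality for collective measurements}

In this section we prove Theorems I and II, the upper bounds of Theorem III,
and the first part of Theorem IV.

\subsection{Preliminary results}\label{prelim}

We use the following standard facts \cite{FH,Mac,OV}. Under $S_N\times U(d)$
one has
$(\mathbb C^d)^{\otimes N}=\bigoplus_\lambda\mathcal S_\lambda\otimes\mathcal U_\lambda$.
Here $\dim\mathcal S_\lambda=f^\lambda$ and
$\dim\mathcal U_\lambda=(f^\lambda/N!)\prod(d+c)$, the product running over
the contents $c$ of the boxes of $\lambda$. The projector on the $\lambda$
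component is
$P_\lambda=(f^\lambda/N!)\sum_\sigma\chi^\lambda(\sigma)\sigma$, and
$\Tr P_\lambda\rho^{\otimes N}=f^\lambda s_\lambda$.

For $\mu\vdash N-1$, let $P_\mu$ act on the first $N-1$ factors. Then
$P_\lambda P_\mu=0$ unless $\mu$ is $\lambda$ with one box removed. In that
case $P_\lambda P_\mu$ projects on a copy of
$\mathcal S_\mu\otimes\mathcal U_\lambda$, and the Jucys--Murphy element
$X_N=\sum_{a<N}(a\,N)$ satisfies
$X_NP_\lambda P_\mu=y_{\lambda\mu}P_\lambda P_\mu$. Finally, the restriction
of $\mathcal U_\lambda$ to $U(d-1)$ contains the representation $\nu$
exactly when $\lambda_1\ge\nu_1\ge\lambda_2\ge\dots\ge\nu_{d-1}\ge\lambda_d$.

Averaging $M_\xi$ over permutations of the copies changes no probability.
Splitting the average into the pieces $P_\lambda M_\xi$ can only increase
the Fisher information. For upper bounds we may therefore assume that each
$M_\xi$ commutes with $S_N$ and is supported in one component $\lambda$. We
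call such an operator {\em of type $\lambda$}.

For permutation invariant $M_\xi$, define a Hermitian $d\times d$ matrix
$D_\xi$ by
\[
\Tr D_\xi Z=N\Tr M_\xi(\rho^{\otimes N-1}\otimes Z)\quad\text{for all }Z.
\]
Let $\langle Y,Z\rangle={\rm Re}\Tr\rho YZ$ on Hermitian matrices. Then
$\langle D_\xi,\one\rangle=Nq_\xi$ and $\langle L_i,\one\rangle=0$, so
$\partial_iq_\xi=\langle D_\xi-Nq_\xi\one,L_i\rangle$. Since $H$ is the Gram
matrix of the $L_i$, the number
$\sum_{ij}(H^{-1})_{ij}\partial_iq_\xi\partial_jq_\xi$ is the squared norm
of the projection of $D_\xi-Nq_\xi\one$ on their span. Hence
\begin{equation}
T(M)\le\sum_{\xi:\,q_\xi>0}\frac{\Tr\rho D_\xi^2}{q_\xi}-N^2 . \label{trace}
\end{equation}
Equality holds in the full model, because there the $L_i$ span the
orthogonal complement of $\one$, modulo null vectors.

\subsection{Removing one particle}

For a state $\omega$ of type $\lambda\vdash N$ and a unit vector $u$, put
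\[
m_\mu(\omega,u)=N\Tr\omega\,(P_\mu\otimes\kb uu).
\]
The next lemma explains the polytope \eqref{poly}.

\head{Lemma 1:}
(a) The vector $m(\omega,u)$ lies in $K_\lambda$.

(b) Define $m(t)$ by $1+\sum_im_i(t)/(z-y_i)=\prod_i(z-t_i)/(z-y_i)$. Every
point of $K_\lambda$ is a convex combination of the $2^k$ points $m(t)$ with
$t_i\in\{x_{i-1},y_i\}$.

(c) Let $r\ge\ell(\lambda)$ and let $u\in\mathbb C^r$ be a unit vector. For
every $b$, the maximum defining $\Phi_\lambda(b)$ is attained at
$m(\omega,u)$ for some state $\omega$ of type $\lambda$ on
$(\mathbb C^r)^{\otimes N}$.

\medskip\noindent{\em Proof of (a).} We work in the group algebra of
$S_{N+1}$, with $z$ large. For $a\le N$ put
\[
\sigma_a=(a\ N{+}1),\qquad Y_a=\sum_{a'\le N,\ a'\ne a}(a\,a'),\qquad
Z_a=(z-Y_a)^{-1}.
\]
Then $X_{N+1}\sigma_a=1+\sigma_aY_a$, and therefore
$(z-X_{N+1})\sigma_aZ_a=\sigma_a-Z_a$. Summing over $a$ gives
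\[
(z-X_{N+1})\Big(1+\sum_a\sigma_aZ_a\Big)=z-\sum_aZ_a .
\]
The right hand side is central in the group algebra of $S_N$. On $P_\lambda$
it is thus a scalar, which we call $1/G(z)$, and
$1/G(z)=z-N/z+O(z^{-2})$. Let $\Lambda_j$ be $\lambda$ with the box of
content $x_j$ added. We obtain
\begin{equation}
\sum_j\frac{P_{\Lambda_j}P_\lambda}{z-x_j}=(z-X_{N+1})^{-1}P_\lambda
=G(z)\Big(1+\sum_a\sigma_aZ_a\Big)P_\lambda . \label{resolvent}
\end{equation}
Compare the coefficients of the identity permutation, to which the terms
$\sigma_aZ_aP_\lambda$ do not contribute. This gives
$G(z)=\sum_j\tau_j/(z-x_j)$, where
\begin{equation}
\tau_j=\frac{f^{\Lambda_j}}{(N+1)f^\lambda}>0,\qquad
\sum_j\tau_j=1,\quad\sum_j\tau_jx_j=0,\quad\sum_j\tau_jx_j^2=N .
\label{moments}
\end{equation}
The moments are read off from the expansion of $1/G$. (The $\tau_j$ are
Kerov's transition probabilities \cite{Kerov}, and \eqref{moments} is well
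known.)

Now take the expectation of \eqref{resolvent} in the state
$\omega\otimes\kb uu$. By permutation invariance all values of $a$
contribute equally. Also $Z_N\omega=\sum_iP_{\mu_i}\omega/(z-y_i)$. Hence
\begin{equation}
\sum_j\frac{\pi_j}{z-x_j}=G(z)F(z),\qquad
F(z)=1+\sum_i\frac{m_i}{z-y_i}, \label{F}
\end{equation}
where $\pi_j=\Tr P_{\Lambda_j}(\omega\otimes\kb uu)\ge0$. The residue at
$x_j$ gives $\pi_j=\tau_jF(x_j)$. So $F(x_j)\ge0$ for all $j$, which is (a).

\medskip\noindent{\em Proof of (b).} For $m\in K_\lambda$ define $F$ as in
\eqref{F}, and let $Q(z)=F(z)\prod_i(z-y_i)$. This is a monic polynomial of
degree $k$. The inequalities $m_i\ge0$ and $F(x_{i-1})\ge0$ say that
\[
(-1)^{k-i}Q(y_i)\ge0\ge(-1)^{k-i}Q(x_{i-1}).
\]
So $Q$ has a root $t_i$ in each of the $k$ disjoint intervals
$[x_{i-1},y_i]$, and $m=m(t)$. Since $m(t)$ is affine in each $t_i$
separately, (b) follows.

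\medskip\noindent{\em Proof of (c).} Increasing $m_1$ tightens only the
constraint $j=0$. There is therefore a maximizer with $F(x_0)=0$, that is,
with $t_1=x_0$. It is a convex combination of those points in (b) which have
$t_1=x_0$. As $m(\omega,u)$ is affine in $\omega$, it suffices to realize
each of these points.

Suppose the $i$th removable box lies in row $a$. If $t_i=x_{i-1}$, shorten
that row to length $\lambda_{a+1}$. Doing this for all $i$ gives a diagram
$\nu$ that interlaces $\lambda$. It has at most $r-1$ rows, because
$t_1=x_0$. Let $U(r-1)$ be the stabilizer of $u$, and let $\omega$ be the
normalized projector on the $\nu$-isotypic part of the $\lambda$ component.
Contracting with $u$ and tensoring with $u$ both commute with $U(r-1)$.

If $t_i=y_i$, then $\nu\not\subset\mu_i$. So $\nu$ does not occur in
$\mathcal U_{\mu_i}$, and $m_i=0$. If $t_i=x_{i-1}$, then row $a+1$ of
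$\Lambda_{i-1}$ is longer than $\nu_a$. So $\nu$ does not occur in
$\mathcal U_{\Lambda_{i-1}}$, whence $\pi_{i-1}=0$ and $F(x_{i-1})=0$. In
both cases $Q(t_i)=0$. Thus $m(\omega,u)=m(t)$. $\Box$

\medskip
Up to normalization, the values $m_i(t)$ found in (c) are squares of the
classical reduced Wigner coefficients of the unitary group \cite{BL}.

\subsection{Arbitrary measurements on $N$ mixed states}

The sum in \eqref{trace} is not linear in $M_\xi$. We cancel its denominator
by the Cauchy--Schwarz inequality. Nayak and Zhou \cite{NZ} use a step of
this kind at flat spectra. We apply it separately for each $\mu$, so that
Lemma 1 can be used.

\head{Lemma 2:} Let $M_\xi$ be of type $\lambda$ with $q_\xi>0$, and let $w$
be a unit vector. Then
\[
\frac{\langle w|D_\xi\rho D_\xi|w\rangle}{q_\xi}\le\Phi_\lambda\big(b_\mu(M_\xi,w)\big),
\qquad
b_\mu(M_\xi,w)=N\Tr M_\xi\big(P_\mu\rho^{\otimes N-1}\otimes\kb ww\big).
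\]

\medskip\noindent{\em Proof.} As in \cite{ZH,KLMR}, introduce the state
\begin{equation}
\omega_\xi=(\rho^{1/2})^{\otimes N}M_\xi\,(\rho^{1/2})^{\otimes N}/q_\xi .
\label{omega}
\end{equation}
It is of type $\lambda$. Choose a unit vector $u$ with
$\langle w|D_\xi\rho^{1/2}|u\rangle=\|\rho^{1/2}D_\xi w\|$. Define maps from
$N-1$ copies to $N$ copies by
\[
J_\mu=P_\mu(\rho^{1/2})^{\otimes N-1}\otimes\rho^{1/2}|u\rangle,\qquad
J'_\mu=P_\mu(\rho^{1/2})^{\otimes N-1}\otimes|w\rangle .
\]
Then $N\Tr M_\xi J_\mu J_\mu^\dagger=q_\xi\,m_\mu(\omega_\xi,u)$ and
$N\Tr M_\xi J'_\mu J_\mu'^\dagger=b_\mu$. Since $M_\xi\ge0$,
\[
\|\rho^{1/2}D_\xi w\|=N\sum_\mu\Tr M_\xi J_\mu J_\mu'^\dagger
\le\sum_\mu\sqrt{q_\xi\,m_\mu(\omega_\xi,u)\,b_\mu}.
\]
Square this and apply Lemma 1(a). $\Box$

\medskip
The function $\Phi_\lambda$ is continuous, nondecreasing and homogeneous of
degree one. It is also superadditive, and hence concave. To see this, let
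$m,m'$ be maximizers for $b,b'$, with values $v,v'$ not both zero. Put
$m''=(vm+v'm')/(v+v')\in K_\lambda$. By Cauchy--Schwarz,
\[
\sum_i\sqrt{(b_i+b_i')m_i''}\ \ge\
\frac{\sum_i\big(\sqrt{vb_im_i}+\sqrt{v'b_i'm_i'}\big)}{\sqrt{v+v'}}
=\sqrt{v+v'} .
\]
The elements of type $\lambda$ sum to $P_\lambda$. Summing Lemma 2 over
outcomes therefore gives
\begin{equation}
\sum_{\xi:\,q_\xi>0}\frac{\langle w|D_\xi\rho D_\xi|w\rangle}{q_\xi}
\le\sum_{\lambda:\,s_\lambda>0}\Phi_\lambda\big(b_\mu(P_\lambda,w)\big).
\label{row}
\end{equation}

The partial trace of $P_\lambda$ over the last copy commutes with $S_{N-1}$
and $U(d)$. On the $\mu$ component it is thus the scalar
$\dim\mathcal U_\lambda/\dim\mathcal U_\mu=f^\lambda(d+y_{\lambda\mu})/(Nf^\mu)$.
So, as $w$ runs over an orthonormal basis,
\begin{equation}
\sum_wb_\mu(P_\lambda,w)=f^\lambda(d+y_{\lambda\mu})s_\mu . \label{sumw}
\end{equation}
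Sum \eqref{row} over $w$, use superadditivity again, and insert the result
in \eqref{trace}. This proves Theorem II.

To obtain explicit bounds, call positive numbers $h_{\lambda\mu}$ {\em
admissible} if $\sum_\mu m_\mu/h_{\lambda\mu}\le1$ on each $K_\lambda$. By
Cauchy--Schwarz, $\Phi_\lambda(b)\le\sum_\mu h_{\lambda\mu}b_\mu$ for such
numbers. Thus
\begin{equation}
T(M)+N^2\le\sum_{\mu\vdash N-1}s_\mu\sum_{\lambda\supset\mu}
f^\lambda(d+y_{\lambda\mu})\,h_{\lambda\mu}. \label{dual}
\end{equation}
The constraint $j=0$ in \eqref{poly} says that
$h_{\lambda\mu}=y_{\lambda\mu}+\ell(\lambda)$ is admissible. Fix $\mu$ with
$s_\mu>0$, so that $\ell=\ell(\mu)\le d$. We have $\ell(\lambda)=\ell$,
except when the added box starts a new row. In that case
$y_{\lambda\mu}=-\ell$ and $\ell(\lambda)=\ell+1$. By \eqref{moments},
applied to $\mu$, the inner sum in \eqref{dual} equals
\[
Nf^\mu\big[d\ell+N-1+\tau_0(d-\ell)\big]\ \le\ Nf^\mu\big[N+(d-1)(\ell+1)\big].
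\]
Since $\sum_\mu f^\mu s_\mu=1$, the term $N^2$ cancels. This is the first
inequality in \eqref{main}.

By the Robinson--Schensted--Knuth correspondence (see \cite{OW}),
$\bar\ell_n$ is the mean length of the longest strictly decreasing
subsequence of $n$ independent letters with law $p$. Breaking ties at random
turns the word into a uniform permutation and preserves such subsequences.
For a uniform permutation of $n\ge1$ letters, the mean length is at most
$\sum_{i\le n}i^{-1/2}\le2\sqrt n-1$ \cite{VK}. Together with
$\bar\ell_0=0$, this completes the proof of Theorem I.

The letters $1,\dots,k$ contribute at most $k$ terms to a strictly
decreasing subsequence. Apply the preceding bound to the subword formed by
the other letters, and then Jensen's inequality to its length. This gives
$\bar\ell_n\le k+2(n\sum_{j>k}p_j)^{1/2}$. Hence $\bar\ell_n\le R_N$ for
$n\le N$, and the upper bound in Theorem VI follows.

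\subsection{Three, four and five copies}\label{few}

For $N\le5$ a diagram has at most two removable boxes. If it has one, then
$K_\lambda=[0,\lambda_1]$, and we take $h_{\lambda\mu}=\lambda_1$. If it has
two, the four points of Lemma 1(b) are $(0,0)$, $(y_1-x_0,0)$, $(0,y_2-x_1)$
and $m^*=m(x_0,x_1)\in K_\lambda$. We then take
\[
h_i=v\sqrt{m_i^*/f^{\mu_i}},\qquad v=\sum_i\sqrt{f^{\mu_i}m^*_i},
\]
so that $\sum_im_i^*/h_i=1$ and $\sum_if^{\mu_i}h_i=v^2$. The values are:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c|c|c}
\lambda&f^\lambda&\mu_1,\ \mu_2&x_0,y_1,x_1,y_2&m^*&h_1,\ h_2\\ \hline
21&2&2,\ 11&-2,-1,0,1&\frac12,\ \frac32&\frac{1+\sqrt3}2,\ \frac{3+\sqrt3}2\\ \hline
31&3&3,\ 21&-2,-1,0,2&\frac13,\ \frac83&\frac53,\ \frac{10}3\\
211&3&21,\ 111&-3,-2,0,1&\frac23,\ \frac43&\frac43,\ \frac83\\ \hline
41&4&4,\ 31&-2,-1,0,3&\frac14,\ \frac{15}4&\frac{1+3\sqrt5}4,\ \frac{15+\sqrt5}4\\
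32&5&31,\ 22&-2,0,1,2&1,\ 2&\frac{3+2\sqrt3}3,\ 2+\sqrt3\\
311&6&31,\ 211&-3,-2,0,2&\frac12,\ \frac52&\frac{1+\sqrt5}2,\ \frac{5+\sqrt5}2\\
221&5&22,\ 211&-3,-2,-1,0&\frac12,\ \frac32&\frac{2+3\sqrt2}4,\ \frac{3+\sqrt2}2\\
2111&4&211,\ 1111&-4,-3,0,1&\frac34,\ \frac54&\frac{3+\sqrt5}4,\ \frac{5+3\sqrt5}4
\end{array}
\]
In every line $h_1\ge y_1-x_0$ and $h_2\ge y_2-x_1$, so these numbers are
admissible. Moreover $\Phi_\lambda(f^\mu)=\sum_\mu f^\mu h_{\lambda\mu}$,
since $m^*$ attains this upper bound. Put
\[
\alpha_\mu=\sum_{\lambda\supset\mu}f^\lambda h_{\lambda\mu},\qquad
\beta_\mu=\sum_{\lambda\supset\mu}f^\lambda(1+y_{\lambda\mu})h_{\lambda\mu},
\]
\begin{equation}
\gamma_N=\frac1{(N-1)!}\sum_\lambda f^\lambda\Phi_\lambda(f^\mu)
=\frac1{(N-1)!}\sum_\mu f^\mu\alpha_\mu . \label{gamma}
\end{equation}
Then \eqref{dual} reads
$T(M)+N^2\le\sum_\mu s_\mu[(d-1)\alpha_\mu+\beta_\mu]$. To conclude that
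$C_N\le\gamma_N$, it suffices to check that $\beta_\mu\le N^2f^\mu$ and
$\sum_\mu\alpha_\mu s_\mu\le\gamma_N$.

For $N=3$ and $\mu=2,11$, both $\alpha_\mu$ equal $4+\sqrt3$, and
$\beta=(9,\,5+2\sqrt3)$. For $N=4$ and $\mu=3,21,111$, we have
$f^\mu=(1,2,1)$, $\alpha=(9,18,9)$ and $\beta=(16,30,14)$. Both checks are
immediate, with $\gamma_3=4+\sqrt3$ and $\gamma_4=9$.

For $N=5$ and $\mu=4,31,22,211,1111$, we have $f^\mu=(1,3,2,3,1)$ and
\[
\alpha=\Big(6+3\sqrt5,\ \ 23+4\sqrt5+\tfrac{10}{\sqrt3},\ \
\tfrac{25}2+5\sqrt3+\tfrac{15\sqrt2}4,\ \
\tfrac{51}2+4\sqrt5+\tfrac{5\sqrt2}2,\ \ 6+3\sqrt5\Big).
\]
So $\gamma_5$ is the number stated in Theorem III. Also
$\beta\le(25,71,49,66,21)\le25f^\mu$ entrywise. Write $e_j=\Tr\rho^j$.
Frobenius' formula is
\[
24s_\mu=f^\mu+6\chi^\mu_{(2)}e_2+8\chi^\mu_{(3)}e_3
+3\chi^\mu_{(2,2)}e_2^2+6\chi^\mu_{(4)}e_4 .
\]
With the character table of $S_4$ it gives
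\[
24\Big(\sum_\mu\alpha_\mu s_\mu-\gamma_5\Big)
=-6(\alpha_{211}-\alpha_{31})(e_2-e_4)-8(\alpha_{22}-2\alpha_4)e_3
+3(2\alpha_4+2\alpha_{22}-\alpha_{31}-\alpha_{211})e_2^2 .
\]
The three coefficients are $-1.57\ldots$, $-8.37\ldots$ and $7.93\ldots$
Since $e_4\le e_2$ and $e_2^2\le e_1e_3=e_3$, the expression is not
positive. Thus $C_N\le\gamma_N$ for $N=3,4,5$.

\subsection{Separable measurements on several blocks}

We follow the separable case of \cite{GM}. After refinement,
$M_\xi=\bigotimes_aM^a_\xi$ and $q_\xi=\prod_aq^a_\xi$. Then
\[
I^n_{ij}=\sum_{a,a'}\sum_\xi q_\xi\,\partial_i\ln q_\xi^a\ \partial_j\ln q_\xi^{a'} .
\]
For $a\ne a'$ the inner sum is the trace of a tensor product with the
traceless factor $\partial_i\rho^{\otimes N_a}$, so it is zero. Outcomes
with $q_\xi=0$ do not affect this, because a probability that vanishes has
zero derivative.

The term $a=a'$ is the Fisher information of the measurement on block $a$
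with elements $M^a_\xi\prod_{a'\ne a}q_\xi^{a'}$, the weights being frozen
at the given $\theta$. Its trace against $H^{-1}$ is at most
$T_{N_a}(\rho)$. This proves the first part of Theorem IV.

\section{Biased estimators}

The second part of Theorem IV is obtained as in \cite{GM}. We use the
multivariate van Trees inequality \cite{GL} in the following form. Take a
smooth, compactly supported prior with finite Fisher information, and
constant matrices $C>0$ and $B$. Then every estimator satisfies
\[
\E\Tr CV^n\ \ge\ \frac{(\Tr B)^2}{\E\Tr B^\top C^{-1}B\,I^n+\mathcal I}.
\]
Here $\E$ is the prior mean, and the finite number $\mathcal I$ depends only
on $B$, $C$ and the prior.

Let $H_0,W_0$ be the values at $\theta^0$, and choose
$C=W_0^{-1}H_0^{-1}W_0^{-1}$ and $B=W_0^{-1}H_0^{-1}$. Then
$B^\top C^{-1}B=H_0^{-1}$. Given $\delta>0$, we have
$\Tr H_0^{-1}I^n\le(1+\delta)n\kappa$ on a small neighbourhood of
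$\theta^0$. Multiply the inequality by $n$ and let $n\to\infty$. Then
concentrate the prior at $\theta^0$ and let $\delta\to0$. The result is
$\Tr B\ge(\Tr B)^2/\kappa$, that is, $\Tr H_0^{-1}W_0^{-1}\le\kappa$.

\section{Attaining the bounds}

\subsection{The exact value at a flat spectrum}

We prove Theorem V. Write $\Pi^\perp=\one-\Pi$ and
$\rho=\rho_\epsilon=p_+\Pi+p_-\Pi^\perp$, where $p_-=\epsilon/d$. In this
subsection $s_\mu$ always refers to the spectrum of $\rho_0$.

\medskip\noindent{\em Upper bound.} Decompose
\begin{equation}
\Tr\rho D_\xi^2=\Tr\Pi^\perp D_\xi\rho D_\xi
+p_-\Tr\Pi D_\xi\Pi^\perp D_\xi+p_+\Tr\Pi D_\xi\Pi D_\xi . \label{split}
\end{equation}
We bound the contributions of the three terms to \eqref{trace}.

For the first term, apply \eqref{row} to a basis of vectors $w$ with
$\Pi w=0$. At $\epsilon=0$, only permutations fixing the last copy
contribute to $b_\mu(P_\lambda,w)$. The part of $P_\lambda$ made of these
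permutations is $\sum_{\mu\subset\lambda}f^\lambda P_\mu/(Nf^\mu)$. Hence
$b_\mu(P_\lambda,w)=f^\lambda s_\mu$. At $\epsilon=0$ only diagrams with at
most $r$ rows appear in \eqref{row}, so the contribution is at most
$(d-r)\Gamma_N(r)$. For $\epsilon>0$ it is at most
$(d-r)\Gamma_N^+(r)+o(1)$, by continuity.

The second term is at most $p_-/p_+$ times the first. It contributes
$O(\epsilon)$.

For the third term, let $A_\xi=\rho^{1/2}D_\xi\rho^{1/2}/q_\xi$. This is the
sum of the one-particle marginals of the state \eqref{omega}. Its
eigenvalues are mean occupation numbers, so they form an average of weights
of $\mathcal U_\lambda$. No weight is longer than $\lambda$, which gives the
known inequality $\Tr A_\xi^2\le\sum_i\lambda_i^2$ \cite{CLL}. Therefore
\[
\frac{p_+\Tr\Pi D_\xi\Pi D_\xi}{q_\xi}\le\frac{q_\xi\Tr A_\xi^2}{p_+}
\le\frac{q_\xi}{p_+}\sum_i\lambda_i^2 .
\]
The sum of the right hand side over $\xi$ is continuous in $\epsilon$, and
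equals $\Delta_N(r)+N^2$ at $\epsilon=0$. This proves both upper bounds in
\eqref{flat}.

\medskip\noindent{\em Lower bound.} Identify the range of $\Pi$ with
$\mathbb C^r$, and let $\mathcal H_0=(\mathbb C^r)^{\otimes N}$. Let
$\mathcal H_1$ be spanned by the product vectors with one factor in
$\ker\Pi$ and all others in $\mathbb C^r$. As a representation of $S_N$ it
is induced from $S_{N-1}$. So under $S_N\times U(r)\times U(d-r)$,
\begin{equation}
\mathcal H_1=\bigoplus_{\lambda}\ \bigoplus_{\mu\subset\lambda}
\mathcal S_\lambda\otimes\mathcal U_\mu(\mathbb C^r)\otimes\mathbb C^{d-r}.
\label{H1}
\end{equation}
The nonzero summands are irreducible and pairwise inequivalent. Their
dimensions are $n_{\lambda\mu}=(d-r)f^\lambda r^{N-1}s_\mu$.

Fix $0<\eta<1$. We give three kinds of positive operators. Each generates a
family of measurement elements by conjugation with $U^{\otimes N}$, where
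$U\in U(r)\times U(d-r)$ is Haar distributed and is recorded in the outcome.
Since $\rho_\epsilon$ commutes with $U$, the family contributes to
\eqref{trace} the value of $\Tr\rho D^2/q$ for its generator. If $r=d$ only
the first kind is needed.

(i) For each $\lambda$ with $\ell(\lambda)\le r$, let $v_\lambda$ be a
highest weight vector of $\mathcal U_\lambda(\mathbb C^r)$. Take
$(1-\eta^2)\dim\mathcal U_\lambda(\mathbb C^r)\,
\one\otimes\kb{v_\lambda}{v_\lambda}$ on $\mathcal H_0$. These families add
up to $1-\eta^2$ times the projector on $\mathcal H_0$. The matrix $A_\xi$
has eigenvalues $\lambda_i$. At $\epsilon=0$ the third term of \eqref{split}
therefore contributes $(1-\eta^2)(\Delta_N(r)+N^2)$ in total.

(ii) For each $\lambda$ with $\ell(\lambda)\le r$, Lemma 1(c) gives a state
$\omega$ on $\mathcal H_0$ and a vector $u$ such that $m=m(\omega,u)$ attains
$\Phi_\lambda(s_\mu)$. Choose a unit vector $w\in\ker\Pi$. Let
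$P_\mu^{(a)}$ denote $P_\mu$ acting on the copies other than $a$, and set
\[
B=\sum_\mu g_\mu B_\mu,\qquad
B_\mu=\sum_{a=1}^NP^{(a)}_\mu\otimes\kb wu_a,\qquad
g_\mu=\sqrt{n_{\lambda\mu}/m_\mu},
\]
with $g_\mu=0$ if $m_\mu=0$. Take the operator
$(\eta+B)\,\omega\,(\eta+B)^\dagger$.

Each $B_\mu$ commutes with $S_N$, and maps the support of $\omega$ into the
$(\lambda,\mu)$ summand of \eqref{H1}. Also
$\Tr B_\mu\omega B_\mu^\dagger=m_\mu$. By Schur's lemma, the average of
$B\omega B^\dagger$ over $U$ is the projector on the summands
$(\lambda,\mu)$ with $m_\mu>0$. The terms linear in $\eta$ average to zero
with the phase of $w$. The average of $\eta^2\omega$ is at most
$\eta^2P_\lambda$ on $\mathcal H_0$.

At $\epsilon=0$ this generator has $q=\eta^2r^{-N}$ and
\[
\langle w|D|u\rangle=r^{1-N}\eta\,\Tr\Big[\omega\sum_a\kb uw_a\,B\Big]
=r^{1-N}\eta\sum_\mu g_\mu m_\mu .
\]
Its contribution is therefore at least
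\[
\frac{|\langle w|D|u\rangle|^2}{rq}
=r^{1-N}\Big(\sum_\mu\sqrt{n_{\lambda\mu}m_\mu}\Big)^2
=(d-r)f^\lambda\Phi_\lambda(s_\mu),
\]
whatever the value of $\eta$.

(iii) Let $\ell(\lambda)>r$. Then all $s_\mu$ vanish, unless $\lambda$
consists of a diagram $\mu$ with $r$ rows and one more box in row $r+1$. In
that case only $\mu=\mu_1$ counts. The largest value of $m_1$ on $K_\lambda$
is $y_1-x_0=1$, so $\Phi_\lambda=s_\mu$.

For each such $\lambda$ take $(d-r)P_\lambda\Pi_w$, where $\Pi_w$ projects
on the part of $\mathcal H_1$ whose exceptional factor is $w$. The average
over $U$ is the projector on the $\lambda$ part of $\mathcal H_1$. For
$\epsilon>0$ we have $q=n_{\lambda\mu}p_+^{N-1}p_-$ and
$\langle w|D|w\rangle=q/p_-$. The contribution is at least
$p_-\langle w|D|w\rangle^2/q=n_{\lambda\mu}p_+^{N-1}$, which tends to
$(d-r)f^\lambda s_\mu$.

The families (i)--(iii) add up to at most the identity. Complete them by one
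more element, whose contribution is nonnegative. Equality holds in
\eqref{trace}. At $\epsilon=0$, families (i) and (ii) give the first lower
bound in \eqref{flat} as $\eta\to0$. Their contributions are continuous at
$\epsilon=0$, because $q>0$ there. Adding (iii), and letting first
$\epsilon\to0$ and then $\eta\to0$, gives the second. Theorem V is proved.

\subsection{The best constants}

Letting $d\to\infty$ in Theorem V gives $C_N\ge\Gamma_N(r)$ for every $r$.
As $r\to\infty$, $s_\mu$ tends to $f^\mu/(N-1)!$. Hence $C_N\ge\gamma_N$,
where $\gamma_N$ is defined for all $N$ by the first expression in
\eqref{gamma}. With section \ref{few}, this determines $C_3$, $C_4$ and
$C_5$.

Next take $r=d\to\infty$. This shows that $C_N$ is at least the mean of
$\sum_i\lambda_i^2$ under the weights $(f^\lambda)^2/N!$. These weights are
invariant under transposition of $\lambda$. Regard $\lambda$ as a region of
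area $N$ in the positive quadrant. The mean of $\sum_i\lambda_i^2$ then
equals the mean of $\iint_\lambda(x+y)\,dx\,dy$. Among regions of area $N$,
this integral is smallest for the triangle $x+y\le\sqrt{2N}$, where it
equals $\frac{2\sqrt2}3N^{3/2}$. This completes the proof of Theorem III.

\subsection{Attaining the order of the bound at every state}

We prove the lower bound in Theorem VI. The measurement is a Gaussian form
of the quasi-purification measurement of Pelecanos, Spilecki, Tang and
Wright \cite{PSTW}. Its second moment formula is not new either
\cite{PSW,PSTW,NZ}, but we include the short derivation.

For $\lambda$ with $\ell=\ell(\lambda)\le d$ rows, let $S=\Xi\,\Xi^\dagger$,
where $\Xi$ is a $d\times\ell$ matrix of independent standard complex
Gaussians. Wick's formula and Jucys' identity \cite{Jucys} give
\[
\E\,S^{\otimes n}=\sum_{\sigma\in S_n}\ell^{\,{\rm cycles}(\sigma)}\sigma
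=\prod_{a\le n}(\ell+X_a).
\]
For $n=N$ this acts on the $\lambda$ component as the number
$z_\lambda=\prod(\ell+c)>0$, the product running over contents. So the
operators $P_\lambda S^{\otimes N}/z_\lambda$, integrated against the law of
$S$, form a measurement $M$ with outcomes $(\lambda,S)$.

For Hermitian $Y$, the $k$th moment of the statistic $\Tr YS$ in the state
$\rho$ is
\[
\sum_\lambda\Tr\Big[(P_\lambda\rho^{\otimes N}\otimes Y^{\otimes k})
\prod_{a=N+1}^{N+k}(\ell(\lambda)+X_a)\Big].
\]
If $\Tr Y=0$, the terms that fix one of the last $k$ factors vanish. What
remains is
\begin{equation}
\E_\rho\Tr YS=N\Tr\rho Y,\qquad
\E_\rho(\Tr YS)^2=N(N-1)(\Tr\rho Y)^2+2N\Tr\rho Y^2+\bar\ell_N\Tr Y^2 .
\label{second}
\end{equation}

Work in an eigenbasis of $\rho$, and write $R=R_N$. For each pair $i<j$ with
$p_i+p_j>0$, consider the two matrices
\[
Y=\frac{\zeta\kb ij+\bar\zeta\kb ji}{\sqrt{p_i+p_j}},\qquad \zeta=1,\ \sqrt{-1}.
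\]
These are orthonormal for $\langle\cdot,\cdot\rangle$ and orthogonal to
$\one$. So $T(M)$ is at least the sum of the Fisher informations in the
directions $(Y\rho+\rho Y)/2$. Along such a direction the mean of $\Tr YS$
has derivative $N$. By \eqref{second} its variance is at most
$2N+2R/(p_i+p_j)$. The one-parameter Cram\'er-Rao inequality, followed by
concavity of $x/(x+R/N)$, gives
\[
T(M)\ \ge\ N\sum_{i<j}\frac{p_i+p_j}{p_i+p_j+R/N}
\ \ge\ \frac{N(d-1)}2\sum_j\frac{p_j}{p_j+R/(2N)} .
\]
Let $k$ be the number of eigenvalues above $R/(2N)$. The last sum is at
least $k/2+(N/R)\sum_{j>k}p_j$. If $k\ge R$, this is at least $R/2$.
Otherwise the definition of $R$ gives $N\sum_{j>k}p_j\ge(R-k)^2/4$, and the
sum is at least $(R^2+k^2)/(4R)\ge R/4$. Theorem VI follows.

\subsection{Comparison with coherent measurements}

A measurement is {\em coherent} if each element is supported on a space
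$\mathcal S_\lambda\otimes\mathbb Cv$, where $v$ is a highest weight vector
for some orthonormal basis \cite{Zhu,ZH}. Keyl's measurement \cite{Keyl} is
an example. We first verify \eqref{coh} for $\rho$ of full rank.

Average the elements over permutations. An invertible matrix maps a highest
weight vector to a highest weight vector for another orthonormal basis. So
$\omega_\xi$ is proportional to $\one\otimes\kb vv$, with $v$ of highest
weight for some basis $u_1,\dots,u_d$, and
$A_\xi=\sum_i\lambda_i\kb{u_i}{u_i}$. We claim that
\begin{equation}
\langle w|A_\xi^2|w\rangle=\sum_\mu h_{\lambda\mu}\,m_\mu(\omega_\xi,w)
\quad\text{for all unit }w, \label{cohid}
\end{equation}
where now $h=3$ for $\lambda=3$, $h=1$ for $\lambda=111$, and
$(h_1,h_2)=(1,\frac73)$ for $\lambda=21$.

The first two cases say that $A_\xi^2=3A_\xi$ and $A_\xi^2=A_\xi$. In the
third case, both sides are Hermitian forms diagonal in the basis $u_i$.
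Removing $u_2$ leaves the symmetric vector $u_1\otimes u_1$, so
$m(\omega_\xi,u_2)=(1,0)$. Also $m(\omega_\xi,u_i)=0$ for $i>2$. Since
$\sum_im_\mu(\omega_\xi,u_i)=Nf^\mu/f^\lambda=\frac32$, it follows that
$m(\omega_\xi,u_1)=(\frac12,\frac32)$. The right hand side of \eqref{cohid}
thus takes the values $4,1,0,\dots$, as claimed.

Let $w$ be an eigenvector of $\rho$ with eigenvalue $p_w$. Multiplying
\eqref{cohid} by $q_\xi/p_w$ gives
$\langle w|D_\xi\rho D_\xi|w\rangle/q_\xi=\sum_\mu h_{\lambda\mu}b_\mu(M_\xi,w)$.
Sum over $\xi$ and $w$, and use \eqref{sumw}:
\[
T(M)+9=(5d+4)\,s_{2}+\tfrac13(17d+8)\,s_{11}.
\]
With $s_2=(1+\Tr\rho^2)/2$ and $s_{11}=(1-\Tr\rho^2)/2$, this is
\eqref{coh}. In particular, for $d\ge3$ every coherent measurement has
$T(M)<5+\frac{16}3(d-2)$. The same bound holds for $T_3(\one/d)$, because
family (i) with $\eta=0$ is coherent and attains the supremum there.

Now take $r=2$ in Theorem V. Then $s_2=\frac34$, $s_{11}=\frac14$ and
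$\Delta_3(2)=5$. We have $\Phi_{21}(\frac34,\frac14)=\frac32$: the point
$m^*=(\frac12,\frac32)$ gives this value, and the admissible numbers $(1,3)$
bound it from above. Hence $\Gamma_3^+(2)=\frac94+3+\frac14=\frac{11}2$, and
\[
\lim_{\epsilon\downarrow0}T_3(\rho_\epsilon)=5+\tfrac{11}2(d-2).
\]
Any sufficiently small $\epsilon>0$ proves Theorem VII.

\section{Conclusions and open questions}

The Gill--Massar inequality extends to all collective measurements on all
states, at the cost of a factor $1+\bar\ell_{N-1}$. Up to an absolute
constant, this factor is the true gain at each state. The supremum of the
trace is now known exactly at every flat spectrum, and the best constant
$C_N$ is known up to five copies.

Three questions remain open. For $N\ge6$ we have located $C_N$ only within a
factor $3/\sqrt2$. The bound $C_N\ge\gamma_N$ holds for all $N$, and we do
not know whether it is always an equality. We have also not found
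$T_N(\rho)$ exactly for general spectra, where Theorem II need not be sharp.
Finally, the trace gives only one supporting hyperplane of the convex set of
attainable Fisher information matrices. The rest of that set, for finite $N$
and $d>2$, is not described here.

\end{document}
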